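# SHARP LIMITS OF THE SUBDIFFERENTIAL BALL CONDITION FOR STRICT EFFICIENCY IN SMOOTH CONVEX SET OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the set of points satisfying Ha's subdifferential condition for strict efficiency, $0\in\operatorname{int}\partial F(x)$, can be. The objective map $F$ is cone-convex and compact-valued on an open convex subset of $\mathbb R^n$, the ordering cone in $\mathbb R^m$ is solid, $2\le m\le n$, and $F$ is a union of uniformly $C^{1,\alpha}$ selections. Put $\alpha_*=(m-1)/(2n-m+1)$. For $\alpha>\alpha_*$ the set is empty. For $\alpha=\alpha_*$ it is at most countable and can be nonempty. For $0<\alpha<\alpha_*$ we compute the supremum of its possible Hausdorff dimensions. This number exceeds $(m-1)/2$, and for two objectives it equals $(1+\alpha)/(1+(2n-1)\alpha)$. We also show that, in this setting, the condition is not sufficient for first-order strict efficiency with respect to the possibly less order relation, for which it was proposed, but is sufficient with respect to the $l$-type less order relation.

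**Key words:** Set optimization, strict efficient solution, subdifferential, Hölder smoothness, Hausdorff dimension, self-affine set

**Mathematics Subject Classification (2020):** 49J53, 90C29, 26B25, 28A78

## 1. Introduction

Consider the set optimization problem (SOP)

$$\mathrm{Min}_{x\in\Omega}F(x),$$

where $F:\Omega\subseteq\mathbb R^n\rightrightarrows\mathbb R^m$ and the image space is ordered by a cone $K$. In Kuroiwa's set approach [14], solutions are defined by comparing entire values of $F$. A solution is strict when its advantage over each competitor grows at a prescribed rate with the distance between them. This notion comes from scalar optimization [3]. It was carried over to vector problems in [12] and to set-valued problems in [9, 16].

Ha [10] studied strict solutions for the $l$-type less order relation $\preceq_l$ and the possibly less order relation $\preceq_p$. For a $K$-convex map, that paper defines a subdifferential $\partial F(\bar x)$ by collecting coderivatives over all points of $F(\bar x)$. Theorem 6.3 of [10], modelled on a result of Durea [6], proposes a sufficient condition for strict efficiency with linear rate. When $\Omega$ is open, it reads

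$$0\in\operatorname{int}\partial F(\bar x).\tag{1}$$

We call (1) the *ball condition* and denote by $\Sigma(F)$ the set of points at which it holds.

For a real-valued convex function, (1) characterizes sharp minimizers and requires a kink. In the set-valued case, many smooth selections might fill a ball together. We ask when this happens and at how many points.

In this paper, $K$ is solid, $\Omega$ is open and convex, and $F$ is $K$-convex with compact values. We first show that, for the linear rate,

$$\preceq_p\text{-strict}\ \Longrightarrow\ \text{ball condition}\ \Longrightarrow\ \preceq_l\text{-strict},$$

and that neither implication can be reversed. In particular, the conclusion of [10, Theorem 6.3] has to be changed from $\preceq_p$ to $\preceq_l$.

Our main results, Theorems 5.1 and 6.1, measure the reach of the corrected condition. Suppose that $2\le m\le n$ and that $F$ is a union of uniformly $C^{1,\alpha}$ selections. Put

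$$\alpha_*:=\frac{m-1}{2n-m+1}.$$

- If $\alpha>\alpha_*$, then $\Sigma(F)$ is empty, although every point of $\Omega$ may be a $\preceq_l$-strict solution.
- If $\alpha=\alpha_*$, then $\Sigma(F)$ is at most countable, and it can be nonempty.
- If $0<\alpha<\alpha_*$, then the supremum of the Hausdorff dimensions of the sets $\Sigma(F)$ is the number $D$ defined in (3) below. It satisfies $(m-1)/2<D<m-1$.

For two objectives, $\alpha_*=1/(2n-1)$ and $D=(1+\alpha)/(1+(2n-1)\alpha)$. In all dimensions, the possible size of $\Sigma(F)$ jumps on both sides of the critical exponent.

The closest earlier results concern real-valued convex functions. Anderson and Klee [1] bounded the sets on which the subdifferential has a given dimension. Mooney [17] and, in higher codimension, Hu [11] bounded singular sets by adding a quadratic function and estimating the volumes of sections. Those estimates give integer dimensions and do not involve a Hölder exponent. We borrow the device of adding a quadratic function, as well as a reciprocity between local convex bodies and their polars of the kind used in [2]. To obtain $D$, we keep track of all the semiaxes of these bodies.

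Our subcritical examples combine Falconer's dimension theorem [8] with a Cantor set construction of surjections in the spirit of Kaufman [13]. The difficulty is to carry out both inside one convex function. The critical example uses the solution of Arnold's problem on space-filling surfaces by Badger and Palmer [5]. We know of no earlier estimate of the size of $\Sigma(F)$.

Section 2 fixes the notation and recalls the tools. Section 3 relates the ball condition to strict efficiency. Section 4 represents the subdifferential through a scalar convex function. The upper bounds are proved in Section 5 and their sharpness in Section 6. Section 7 contains conclusions.

## 2. Preliminaries

**2.1. Notations.** Norms are Euclidean unless otherwise stated. We write $\mathbb B$ for the closed unit ball, $\operatorname{vol}$ for Lebesgue measure and $\dim_H$ for Hausdorff dimension. Throughout, $m\ge2$ and

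$$q:=m-1,\qquad Q:=[-1,1]^n,\qquad S:=[-1,1]^q .$$

The cone $K\subset\mathbb R^m$ is closed, convex, pointed and solid, and $K^*$ is its nonnegative dual cone.

The interiors of $K$ and $K^*$ meet. Otherwise some $v\neq0$ would be nonnegative on $K$ and nonpositive on $K^*$, which gives $v\in K^*$ and $\|v\|^2\le0$. Except in Example 3.1, we choose orthonormal coordinates $y=(s,t)\in\mathbb R^q\times\mathbb R$ in which $e:=(0,1)$ belongs to both interiors. Then

$$\Pi:=\{p\in\mathbb R^q:(-p,1)\in K^*\}$$

is a compact neighborhood of zero. Every nonzero element of $K^*$ is a positive multiple of some $(-p,1)$ with $p\in\Pi$.

**2.2. Strict minimizers and the subdifferential.** From now on, $\Omega\subseteq\mathbb R^n$ is nonempty, open and convex. The map $F:\Omega\rightrightarrows\mathbb R^m$ has nonempty compact values and is *$K$-convex*, that is, the set

$$\operatorname{epi}F:=\{(x,y):x\in\Omega,\ y\in F(x)+K\}$$

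is convex. For subsets of $\mathbb R^m$, $A\preceq_lB$ means $B\subseteq A+K$, and $A\preceq_pB$ means $B\cap(A+K)\ne\emptyset$.

**Definition 2.1.** [10] Let $r\in\{l,p\}$. A point $\bar x\in\Omega$ is a *$\preceq_r$-strict minimizer* of $F$ with constant $c>0$ if

$$F(x)+c\|x-\bar x\|\mathbb B\not\preceq_rF(\bar x)\quad\text{for all }x\in\Omega\setminus\{\bar x\}.$$

These are the $(\preceq_r,\phi)$-strict global minimizers of [10] with $\phi(t)=t$. For $K$-convex maps they coincide with the local ones [10, Proposition 4.1].

**Definition 2.2.** [10] The *subdifferential* $\partial F(\bar x)$ consists of all $x^*\in\mathbb R^n$ for which there are $\bar y\in F(\bar x)$ and $y^*\in K^*$ with $\|y^*\|=1$ such that

$$\langle x^*,x-\bar x\rangle\le\langle y^*,y-\bar y\rangle\quad\text{for all }(x,y)\in\operatorname{epi}F.\tag{2}$$

Inequality (2) by itself forces $y^*\in K^*$.

**2.3. Smooth maps and the critical exponents.**

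**Definition 2.3.** Let $\alpha\in\,]0,1]$. A map $F$ as above, with any domain $\Omega$, belongs to the class $\mathcal F_\alpha$ if

$$F(x)=\{f_\xi(x):\xi\in\Xi\},$$

where $\Xi$ is an arbitrary set and the maps $f_\xi:\Omega\to\mathbb R^m$ are differentiable and satisfy, with one constant $L$,

$$\|f_\xi(x)\|\le L,\qquad\|f'_\xi(x)\|\le L,\qquad\|f_\xi'(x)-f'_\xi(x')\|\le L\|x-x'\|^\alpha .$$

No regularity in $\xi$ is required, and the individual selections need not be convex.

Let $m\le n$ and put $\kappa:=2\alpha/(1+\alpha)$. The numbers $\alpha-\alpha_*$ and $\kappa n-q$ have the same sign. Let $\Lambda$ be the function on $[0,n]$ that is affine between consecutive integers and satisfies

$$\Lambda(j)=\max\{j,\ 2j+\kappa(n-j)-q\},\qquad j=0,\dots,n.$$

It is strictly increasing. If $\alpha<\alpha_*$, then $\Lambda(0)=0$ and $\Lambda(q)>q$. In this case we define $D=D(n,m,\alpha)\in\,]0,q[$ by

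$$\Lambda(D)=q.\tag{3}$$

Since $\kappa<q/n$, we have $\Lambda(t)\le(2-q/n)t$. Hence $D\ge n\alpha_*>q/2$.

The next lemma is our source of examples.

**Lemma 2.1.** *Let $\Omega$ be bounded. Suppose that $h:\mathbb R^n\times\mathbb R^q\to\mathbb R$ has a locally $\alpha$-Hölder gradient and is convex on $\Omega\times\mathbb R^q$. Let $\varepsilon>0$ satisfy $\varepsilon\nabla_sh(\Omega\times S)\subseteq\Pi$, as all small $\varepsilon$ do. Then the map*

$$F(x):=\{(s,\varepsilon h(x,s)):s\in S\}$$

*belongs to $\mathcal F_\alpha$, and*

$$\frac{\varepsilon\nabla_xh(x,s)}{\sqrt{1+\varepsilon^2\|\nabla_sh(x,s)\|^2}}\in\partial F(x)\quad\text{for all }(x,s)\in\Omega\times S.$$

*Proof.* The map is $K$-convex because $h$ is convex and $e\in K$. Definition 2.3 holds with $\Xi=S$.

Put $y=(s,\varepsilon h(x,s))$ and $y^*=(-\varepsilon\nabla_sh(x,s),1)\in K^*$. For $(x',s')\in\Omega\times S$ and $y'\in(s',\varepsilon h(x',s'))+K$ we have

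$$\langle y^*,y'-y\rangle\ge\varepsilon\big(h(x',s')-h(x,s)-\langle\nabla_sh(x,s),s'-s\rangle\big)\ge\varepsilon\langle\nabla_xh(x,s),x'-x\rangle .$$

It remains to divide by $\|y^*\|$. □

**2.4. Some known theorems.** We use three classical facts.

- *John's theorem* [18]. For each convex body $P\subset\mathbb R^n$ there are a point $c$ and an ellipsoid $E$ centered at zero with $c+E\subseteq P\subseteq c+nE$.
- *Frostman's lemma* [15]. A Borel set of Hausdorff dimension greater than $d>0$ carries a probability measure $\nu$ with $\nu(x+r\mathbb B)\le Cr^d$ for all $x$ and $r>0$.
- *Alexandrov's theorem* [7]. A finite convex function on $\mathbb R^q$ has a second-order Taylor expansion almost everywhere.

The following results are needed only in Section 6.

**(F)** (A special case of Falconer's theorem [8].) Let $A=\operatorname{diag}(a_1,\dots,a_n)$ with $1/3>a_1\ge\dots\ge a_n>0$. Let $0<d<n$, and let $j$ be the integer with $j<d\le j+1$. Suppose that the integer $J$ satisfies $Ja_1\cdots a_ja_{j+1}^{d-j}>1$. Then, for almost every $(t_1,\dots,t_J)\in(\mathbb R^n)^J$, the nonempty compact set $E$ with $E=\bigcup_i(t_i+AE)$ has $\dim_HE>d$.

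**(E)** (Azagra, Le Gruyer and Mudarra [4, Theorem 4.11].) Let a real function $f$ and a vector field $G$ be given on a subset of a Euclidean space. Suppose that, for some $c>0$ and all points $a,b$ of that subset,

$$f(a)\ge f(b)+\langle G(b),a-b\rangle+c\|G(a)-G(b)\|^{1+1/\alpha}.$$

Then $f$ extends to a convex function on the whole space whose gradient is $\alpha$-Hölder and extends $G$.

**(S)** (Badger and Palmer [5], building on Stong [20]; see also [19].) For $1\le q<n$ there is a surjection of $[-1,1]^q$ onto $[-1,1]^n$ that is Hölder with exponent $q/n$. The case $q=1$ is classical.

## 3. The ball condition and strict efficiency

**Proposition 3.1.** *Let $\bar x\in\Omega$.*

(a) *Let $\mu>0$. Suppose that for every unit vector $v$ there is $x^*\in\partial F(\bar x)$ with $\langle x^*,v\rangle\ge\mu$. Then $\bar x$ is a $\preceq_l$-strict minimizer with any constant $c\in\,]0,\mu[$. In particular, every point of $\Sigma(F)$ is a $\preceq_l$-strict minimizer.*

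(b) *If $\bar x$ is a $\preceq_p$-strict minimizer with constant $c$, then $c\mathbb B\subseteq\partial F(\bar x)$.*

(c) *If $m\le n$ and $F\in\mathcal F_\alpha$, then $F$ has no $\preceq_p$-strict minimizer.*

*Proof.* (a) We follow the argument of [10, Theorem 6.3]. Given $x\neq\bar x$, choose $x^*\in\partial F(\bar x)$ with $\langle x^*,x-\bar x\rangle\ge\mu\|x-\bar x\|$, and let $\bar y$ be as in (2). Then $\|y-\bar y\|\ge\mu\|x-\bar x\|$ for all $y\in F(x)+K$. Hence $\bar y\notin F(x)+c\|x-\bar x\|\mathbb B+K$.

(b) Fix $\bar y\in F(\bar x)$ and $x^*\in c\mathbb B$. Since $\|y-\bar y\|\ge c\|x-\bar x\|$ on $\operatorname{epi}F$, the pair $(\bar x,\bar y)$ minimizes $\|y-\bar y\|-\langle x^*,x\rangle$ there. The sum rule of convex analysis gives (2) with some $\|y^*\|\le1$.

We claim that $\bar y$ is not interior to the convex set $F(\Omega)+K$. Otherwise $(x,\bar y-te)\in\operatorname{epi}F$ for some $x$ and some $t>0$. Move this pair slightly towards a point of $\operatorname{epi}F$ with a different first component. Since $e\in\operatorname{int}K$, we obtain $\bar y\in F(x')+K$ for infinitely many $x'$, contrary to strictness.

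Thus there is $y_0^*\ne0$ with $\langle y_0^*,y-\bar y\rangle\ge0$ on $\operatorname{epi}F$. Adding a suitable nonnegative multiple of $y_0^*$ to $y^*$ preserves (2) and makes the norm equal to one.

(c) Fix $\xi\in\Xi$. The matrix $f'_\xi(\bar x)$ either has a nontrivial kernel or is invertible. So $f_\xi'(\bar x)v\in-K$ for some $v\ne0$. The distance from $f_\xi(\bar x)$ to $F(\bar x+tv)+K$ is then $o(t)$ as $t\downarrow0$. □

**Example 3.1.** *The ball condition does not imply $\preceq_p$-strictness.* Let $\Omega=\,]-1,1[$, $K=\mathbb R^2_+$ and $F(x)=\{f(x,s):|s|\le1\}$, where

$$f(x,s):=\big(s+\tfrac14(x-s)^2,\ -s+\tfrac14(x-s)^2\big).$$

Both components are convex, so $F$ is $K$-convex. Put $r=(x-s)/2\in\,]-1,1[$. Then

$$\langle(1+r,1-r),f(x',s')\rangle=2rs'+\tfrac12(x'-s')^2\ge2rx'-2r^2,$$

with equality at $(x',s')=(x,s)$. Hence $2r/\sqrt{2+2r^2}\in\partial F(x)$. As $s$ varies, $r$ covers a neighborhood of zero, so $\Sigma(F)=\Omega$. However, $f(x,x')-f(x',x')\in K$, and so $F(x')\preceq_pF(x)$ for all $x,x'\in\Omega$.

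**Remark 3.1.** This example contradicts [10, Theorem 6.3] as stated. In the proof given there, the dominated point of $F(\bar x)$ and the point attached to a subgradient are both denoted by $\bar y$, but they need not coincide. For $\preceq_l$, every point of $F(\bar x)$ is dominated and the difficulty disappears.

**Example 3.2.** *All points can be $\preceq_l$-strict while none satisfies the ball condition.* Let $m\le n$ and

$$h(x,s):=\|x\|^2+\|s\|^2+\delta\sum_{i=1}^nx_i\cos(i\pi s_1).$$

For small $\delta>0$, this function is convex on $\mathbb B\times\mathbb R^q$. For a unit vector $v$, the function $\sum_i v_i\cos(i\pi s_1)$ is nonzero and has mean zero on $[-1,1]$. By compactness, its maximum has a positive lower bound independent of $v$.

Apply Lemma 2.1 on a small open ball $\Omega$ centered at zero. Proposition 3.1(a) shows that every point of $\Omega$ is $\preceq_l$-strict. Since $F\in\mathcal F_1$ and $\alpha_*<1$, Theorem 5.1(a) below gives $\Sigma(F)=\emptyset$.

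## 4. Scalarization of the subdifferential

In this section and the next, $F\in\mathcal F_\alpha$ and $B\subset\Omega$ is a fixed closed ball. The letter $C$ denotes constants that may change from line to line. They depend only on the fixed data, and never on the points, cubes or scales under consideration.

Define a Moreau-type envelope on $\Omega\times\mathbb R^q$ by

$$\psi(x,w):=\min\big\{t+\tfrac12\|s-w\|^2:(s,t)\in F(x)+K\big\}.$$

The minimum is attained, because $F(x)+K$ is closed and $t$ is bounded below on it. The function $\psi$ is convex, because $\operatorname{epi}F$ is convex.

**Proposition 4.1.**

(a) *The function $\psi$ is continuously differentiable. Its partial gradients $g:=\nabla_x\psi$ and $p:=\nabla_w\psi$ are bounded, and*

$$0\le\psi(x+v,w+z)-\psi(x,w)-\langle g(x,w),v\rangle-\langle p(x,w),z\rangle\le C(\|v\|^{1+\alpha}+\|z\|^2)\tag{4}$$

*whenever $x,x+v\in\Omega$.*

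(b) *For $x,x'\in B$ and $w,w'\in\mathbb R^q$,*

$$\|p(x,w)-p(x,w')\|\le C\|w-w'\|,\qquad\|g(x,w)-g(x,w')\|\le C\|w-w'\|^\kappa,\tag{5}$$

$$\langle g(x,w)-g(x',w'),x-x'\rangle\ge-C\|w-w'\|^2.\tag{6}$$

(c) *There are a cube $W\subset\mathbb R^q$, a constant $C_0\ge1$ and a Borel function $V\ge0$ on $B$, positive on $\Sigma(F)\cap B$, with the following property. If finitely many closed cubes $I$, with sides $\tau_I\le1$, cover $W$, then*

$$V(x)\le\sum_I\operatorname{vol}\big(g(x,I)+C_0\tau_I\mathbb B\big)\quad\text{for all }x\in B.\tag{7}$$

*Proof.* (a) Let $(s,t)=f_\xi(x)+k$, with $k\in K$, attain the minimum defining $\psi(x,w)$. Adding elements of $K$ preserves feasibility. Hence $y^*:=(s-w,1)\in K^*$, that is, $w-s\in\Pi$.

Use $f_\xi(x+v)+k$ as a competitor at $(x+v,w+z)$. If $\sigma$ denotes the first $q$ coordinates of $f_\xi(x+v)-f_\xi(x)$, we get

$$\psi(x+v,w+z)\le\psi(x,w)+\langle y^*,f_\xi(x+v)-f_\xi(x)\rangle+\langle w-s,z\rangle+\tfrac12\|\sigma-z\|^2 .$$

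Here $\|\sigma\|\le L\min\{2,\|v\|\}$. This gives the upper bound in (4), with the bounded vectors $f_\xi'(x)^Ty^*$ and $w-s$ in place of $g$ and $p$.

Every subgradient of $\psi$ at $(x,w)$ must therefore equal this pair of vectors. So $\psi$ is differentiable and (4) holds. The gradient of a differentiable convex function is continuous.

(b) Write $g,p$ and $g',p'$ for the gradients at $(x,w)$ and $(x,w')$. Estimate $\psi(x+v,w+z)$ from below by (4) at $(x,w')$, and from above by (4) at $(x,w)$. Together with

$$\psi(x,w)\le\psi(x,w')+\langle p',w-w'\rangle+C\|w-w'\|^2,$$

this yields

$$\langle g'-g,v\rangle+\langle p'-p,z\rangle\le C(\|v\|^{1+\alpha}+\|z\|^2+\|w-w'\|^2).$$

Taking $v=0$ and $\|z\|=\|w-w'\|$ proves the first inequality in (5). For the second we may assume $\|w-w'\|\le1$, since $g$ is bounded. Take $z=0$ and $\|v\|=c\|w-w'\|^{2/(1+\alpha)}$, where $c>0$ satisfies $B+c\mathbb B\subset\Omega$. The inequality follows from $2-2/(1+\alpha)=\kappa$.

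For any $w_0$, two applications of (4) give

$$\psi(x',w_0)\ge\psi(x,w_0)+\langle g(x,w),x'-x\rangle-C\|w-w_0\|^2 .$$

Take $w_0=(w+w')/2$, interchange $(x,w)$ and $(x',w')$, and add the two inequalities. This proves (6).

(c) Let $x^*\in\partial F(x)$, with associated point $(s,t)\in F(x)$ and multiplier $y^*=\lambda(-p_0,1)$. Here $p_0\in\Pi$ and $\lambda=(1+\|p_0\|^2)^{-1/2}$. Put $w=s+p_0$. This point lies in a closed cube $W$ that depends only on $L$ and $\Pi$.

By (2), every $(s',t')\in F(x')+K$ satisfies

$$t'\ge t+\langle p_0,s'-s\rangle+\langle x^*/\lambda,x'-x\rangle .$$

Add the inequality $\frac12\|s'-w'\|^2\ge\langle p_0,w'-s'\rangle-\frac12\|p_0\|^2$ and minimize over $(s',t')$. We obtain

$$\psi(x',w')\ge t+\tfrac12\|p_0\|^2+\langle x^*/\lambda,x'-x\rangle+\langle p_0,w'-w\rangle,$$

with equality at $(x',w')=(x,w)$. Hence $g(x,w)=x^*/\lambda$ and $p(x,w)=p_0$. Thus

$$\partial F(x)\subseteq G(x,W),\qquad\text{where }G:=\frac{g}{\sqrt{1+\|p\|^2}}.$$

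Define $V(x):=\operatorname{vol}G(x,W)$. This function is positive on $\Sigma(F)\cap B$. It is Borel, since the sets $G(x,W)$, $x\in B$, are the sections of a compact set.

By (5) and the boundedness of $g$ and $p$, for each $x$ and $I$ there is $\lambda\in\,]0,1]$ with $G(x,I)\subseteq\lambda(g(x,I)+C_0\tau_I\mathbb B)$. This gives (7). □

## 5. Upper bounds for the set of points satisfying the ball condition

We begin with an estimate for almost monotone families of convex bodies. It is the origin of the function $\Lambda$.

**Lemma 5.1.** *Let $m\le n$, $0<d\le n$ and $0<\tau\le1$. Let $\nu$ be a probability measure on $B$ with $\nu(x+r\mathbb B)\le C_1r^d$ for all $x$ and $r>0$. Let $P_x\subseteq C_1\mathbb B$, $x\in B$, be convex bodies that depend continuously on $x$ in the Hausdorff metric. Assume that each $P_x$ contains a ball of radius $\tau$ and has diameter at most $C_1\tau^\kappa$, and that*

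$$\langle z-z',x-x'\rangle\ge-C_1\tau^2\quad\text{for all }z\in P_x,\ z'\in P_{x'}.\tag{8}$$

*Then, for every $\delta>0$,*

$$\int\operatorname{vol}P_x\,d\nu(x)\le\tau^{q+\delta}+C\tau^{\Lambda(d)-\delta},$$

*where $C$ depends only on $n$ and $C_1$.*

*Proof.* By John's theorem, $c_x+E_x\subseteq P_x\subseteq c_x+nE_x$. Put

$$P_x':=\big\{z:z+\tfrac1{4n}(P_x-P_x)\subseteq P_x\big\}\subseteq P_x.$$

We have $2E_x\subseteq P_x-P_x\subseteq2nE_x$. Hence $c_x+\frac12E_x\subseteq P_x'$, and

$$\operatorname{vol}P_x\le(2n)^n\operatorname{vol}P'_x,\qquad P_x'+\tfrac1{2n}E_x\subseteq P_x.\tag{9}$$

Consider the compact set

$$\mathcal M:=\{(x,z):x\in B,\ z\in P_x',\ \operatorname{vol}P_x\ge\tau^{q+\delta}\}$$

and its sections $\mathcal M^z:=\{x:(x,z)\in\mathcal M\}$. We claim that

$$\nu(\mathcal M^z)\le C\tau^{\Lambda(d)-\delta}\quad\text{for every }z.\tag{10}$$

Fix $x\in\mathcal M^z$, and let $r_1\le\dots\le r_n$ be the semiaxes of $E_x$. Then

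$$\tau/n\le r_i\le C_1\tau^\kappa,\qquad r_1\cdots r_n\ge C^{-1}\tau^{q+\delta}.$$

If $x'\in\mathcal M^z$, then $z\in P_{x'}$ and $z+\frac1{2n}E_x\subseteq P_x$. By (8), we have $\langle z',x'-x\rangle\le2nC_1\tau^2$ for all $z'\in E_x$. So $\mathcal M^z$ lies in an ellipsoid with semiaxes $\ell_1\ge\dots\ge\ell_n$, where $\ell_i=2nC_1\tau^2/r_i$.

For $j=0,\dots,n$ we have both $\ell_1\cdots\ell_j\le C\tau^j$ and

$$\ell_1\cdots\ell_j\le C\tau^{2j}\,\frac{r_{j+1}\cdots r_n}{r_1\cdots r_n}\le C\tau^{2j+\kappa(n-j)-q-\delta}.$$

Therefore $\ell_1\cdots\ell_j\le C\tau^{\Lambda(j)-\delta}$.

Now let $j<d\le j+1$. The ellipsoid is covered by at most $C\ell_1\cdots\ell_j/\ell_{j+1}^j$ balls of radius $\ell_{j+1}$. Hence

$$\nu(\mathcal M^z)\le C\ell_1\cdots\ell_j\ell_{j+1}^{d-j}=C(\ell_1\cdots\ell_j)^{j+1-d}(\ell_1\cdots\ell_{j+1})^{d-j}\le C\tau^{\Lambda(d)-\delta},$$

which is (10).

The points with $\operatorname{vol}P_x<\tau^{q+\delta}$ contribute at most $\tau^{q+\delta}$ to the integral. By (9) and Fubini's theorem, the other points contribute at most $(2n)^n\int_{C_1\mathbb B}\nu(\mathcal M^z)\,dz$. The assertion now follows from (10). □

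**Theorem 5.1.** *Let $2\le m\le n$, $0<\alpha\le1$ and $F\in\mathcal F_\alpha$.*

(a) *If $\alpha>\alpha_*$, then $\Sigma(F)=\emptyset$.*

(b) *If $\alpha=\alpha_*$, then $\Sigma(F)$ is at most countable.*

(c) *If $\alpha<\alpha_*$, then $\dim_H\Sigma(F)\le D(n,m,\alpha)$.*

*Proof.* The set $\Omega$ is a countable union of closed balls. It therefore suffices to prove the assertions for the Borel set $Z:=\{x\in B:V(x)>0\}$.

For $\tau\le1$, let $\mathcal I_\tau$ be the family of closed cubes of the grid $\tau\mathbb Z^q$ that meet $W$. It has at most $C\tau^{-q}$ members. By (5), for every cube $I$ of side $\tau$,

$$\operatorname{diam}\big(g(x,I)+C_0\tau\mathbb B\big)\le C\tau^\kappa.\tag{11}$$

(a) By (7) and (11), $V(x)\le C\tau^{\kappa n-q}$. Since $\kappa n>q$, letting $\tau\downarrow0$ gives $V=0$.

(b) Here $\kappa n=q$ and $\kappa<1$. Suppose that $Z$ is uncountable. Then $Z_0:=\{x\in B:V(x)\ge\varepsilon_0\}$ is uncountable for some $\varepsilon_0>0$. Fix a positive integer $k$ and put $\eta:=k^{-(1+\alpha)/\alpha}$. The constants $C$ below do not depend on $k$.

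Call $I\in\mathcal I_\tau$ *good for $x$* if $\psi(x,\cdot)$ differs on $I$ by at most $\eta\tau^2$ from a polynomial of degree at most two. Call it *bad* otherwise.

Fix $x$. By Alexandrov's theorem, for almost every $w$, all cubes of $\mathcal I_\tau$ containing $w$ are good once $\tau$ is small. By dominated convergence, the total volume of the bad cubes tends to zero as $\tau\downarrow0$. Since $Z_0$ is uncountable, there are $\tau_0\in\,]0,1]$ and an infinite set $Z_1\subseteq Z_0$ such that this volume is at most $1/k$ for all $x\in Z_1$ and $\tau\le\tau_0$.

The bounded infinite set $Z_1$ contains arbitrarily close pairs of points. Choose distinct $x,x+v\in Z_1$ such that the number $\tau$ defined by

$$\|v\|^{1+\alpha}=\eta\tau^2$$

is at most $\tau_0$. Let $I\in\mathcal I_\tau$ be good for both points. By (4),

$$|\psi(x+v,w)-\psi(x,w)-\langle g(x,w),v\rangle|\le C\eta\tau^2 .$$

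Thus, on $I$, the function $\langle g(x,\cdot),v/\|v\|\rangle$ differs from a polynomial $\pi$ of degree at most two by at most

$$C\eta\tau^2/\|v\|=C(\eta\tau^2)^{\alpha/(1+\alpha)}=C\tau^\kappa/k.$$

By (5), the oscillation of $\pi$ on $I$ is at most $C\tau^\kappa$. All norms on the space of quadratic polynomials modulo constants are equivalent. After rescaling, this gives $\|\nabla\pi\|\le C\tau^{\kappa-1}$ on $I$.

Divide $I$ into $k^q$ cubes $I'$ of side $\tau/k$. The set $g(x,I')+C_0(\tau/k)\mathbb B$ has diameter at most $C(\tau/k)^\kappa$, and its width in the direction $v$ is at most $C\tau^\kappa/k$. Its volume is therefore at most

$$C(\tau/k)^{\kappa(n-1)}\tau^\kappa/k=Ck^{\kappa-1}\operatorname{vol}I'.$$

The cubes that are bad for $x$ or for $x+v$ have total volume at most $2/k$. We leave them undivided. By (11), each contributes at most $C\operatorname{vol}I$ to (7). Altogether,

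$$\varepsilon_0\le V(x)\le C(k^{\kappa-1}+k^{-1}),$$

which is false for large $k$.

(c) Suppose that $D<d<\dim_HZ$, and let $\nu$ be a Frostman measure on $Z$ with exponent $d$. For $I\in\mathcal I_\tau$ put

$$P_x:=\operatorname{conv}g(x,I)+x+C_0\tau\mathbb B .$$

These bodies are uniformly bounded and depend continuously on $x$. Each contains a ball of radius $\tau$ and has diameter at most $C\tau^\kappa$. The bound (6) passes to convex hulls. So, for $z\in P_x$ and $z'\in P_{x'}$,

$$\langle z-z',x-x'\rangle\ge-C\tau^2+\|x-x'\|^2-2C_0\tau\|x-x'\|\ge-(C+C_0^2)\tau^2 .$$

Lemma 5.1 therefore applies, uniformly in $I$ and $\tau$. Choose $0<\delta<\Lambda(d)-q$. Summing over $I$ and using (7), we get

$$\int V\,d\nu\le C\big(\tau^\delta+\tau^{\Lambda(d)-q-\delta}\big).$$

The right-hand side tends to zero as $\tau\downarrow0$. This contradicts $V>0$ on $Z$. □

**Remark 5.1.** The restriction $m\le n$ cannot be dropped. If $n<m$, the linear single-valued map $F(x)=\{(x,0)\}$ satisfies the ball condition everywhere, because $e\in\operatorname{int}K^*$.

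## 6. Sharpness of the bounds

**Theorem 6.1.** *Let $2\le m\le n$, and let $K\subset\mathbb R^m$ be any closed, convex, pointed and solid cone.*

(a) *There is $F\in\mathcal F_{\alpha_*}$ with $\Sigma(F)\ne\emptyset$.*

(b) *Let $0<\alpha<\alpha_*$ and $0<d<D(n,m,\alpha)$. There are $F\in\mathcal F_\alpha$, $\mu>0$ and a compact set $E_0$ with $\dim_HE_0>d$ such that $\mu\mathbb B\subseteq\partial F(x)$ for all $x\in E_0$.*

*Consequently, for $0<\alpha<\alpha_*$,*

$$\sup_{F\in\mathcal F_\alpha}\dim_H\Sigma(F)=D(n,m,\alpha).$$

*Proof.* (a) Here $\alpha=\alpha_*$ and $\kappa=q/n$. By (S), there is a $\kappa$-Hölder surjection $\gamma:S\to Q$. Choose $\varepsilon>0$ with $2\varepsilon S\subset\operatorname{int}\Pi$. On $\{0\}\times S$ define

$$f(0,s):=\|s\|^2,\qquad G(0,s):=\big(\sqrt{1+4\varepsilon^2\|s\|^2}\,\gamma(s),\ 2s\big).$$

The field $G$ is $\kappa$-Hölder, $\kappa(1+1/\alpha)=2$, and

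$$f(0,s')-f(0,s)-\langle G(0,s),(0,s'-s)\rangle=\|s'-s\|^2 .$$

So (E) provides a convex extension $h$ whose gradient is $\alpha$-Hölder and extends $G$. Lemma 2.1 applies on a small open ball centered at zero and gives $\partial F(0)\supseteq\varepsilon\gamma(S)=\varepsilon Q$.

(b) We construct a function $h$ for Lemma 2.1 in five steps. One part of $h$ concentrates curvature near a self-affine set of points $x$. This curvature compensates for a second part, which makes $\nabla_xh(x,\cdot)$ space-filling.

*Step 1. Choice of exponents.* At integers $j$ we have

$$2j-\Lambda(j)=\min\{j,\ q-\kappa(n-j)\}.$$

This is a concave sequence that runs from $0$ to $q$, and its increments $\beta_1^0\ge\dots\ge\beta^0_n$ lie in $[\kappa,1]$. For small $t>0$ put

$$\beta_i:=(1-t)\beta_i^0+t\kappa,\qquad b:=\sum_i\beta_i.$$

Let $\Lambda_\beta$ be the piecewise affine interpolation of $j\mapsto\sum_{i\le j}(2-\beta_i)$. At $t=0$ we have $\Lambda_\beta=\Lambda$ and $b=q$. Since $\Lambda(d)<q$ and $\kappa n<q$, we can fix $t$ so that

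$$1>\beta_1\ge\dots\ge\beta_n\ge\kappa,\qquad\Lambda_\beta(d)<b<q.\tag{12}$$

Let $\theta:=1/48$. The number $\tau>0$ will be taken as small as Steps 2 and 3 require. Put

$$a_i:=\tau^{2-\beta_i},\qquad\rho_i:=\tau^{\beta_i},\qquad\lambda_i:=\rho_i/a_i.$$

Let $A$, $R$ and $H$ be the diagonal matrices with entries $a_i$, $\rho_i$ and $\lambda_i$. Then $R=\tau^2A^{-1}$ and $H=\tau^2A^{-2}$. By (12) we may assume that $a_i<1/8$, $\lambda_i\ge12$ and $\theta\rho_i\ge\tau$ for all $i$.

*Step 2. A self-affine set and a function with large curvature on it.* Fix a smooth function $\chi:\mathbb R^n\to[0,1]$ that is supported in $\operatorname{int}Q$ and equals $1$ on $\frac34Q$. Fix also a smooth function $\omega:\mathbb R\to[0,1]$ that is supported in $[-4,4]$, equals $1$ on $[-2,2]$ and has integral $6$.

Let $\varphi_i$ be the $\rho_i$-periodic function with mean zero such that

$$\varphi_i''(t)=-\frac12+\frac{\lambda_i}{12}\sum_{k\in\mathbb Z}\omega\Big(\frac{t-k\rho_i}{a_i}\Big).$$

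It exists because the right-hand side has mean zero. The integral of $|\varphi_i''|$ over a period is at most $\rho_i$. Hence $|\varphi_i'|\le\rho_i$ and $|\varphi_i|\le\rho_i^2$. Put

$$\Phi(x):=\chi(x)\sum_i\varphi_i(x_i).$$

Then $\nabla^2\Phi=\chi\operatorname{diag}(\varphi_i'')+O(\max_i\rho_i)$.

Let $z_1,\dots,z_J$ be the points of $R\mathbb Z^n\cap\frac12Q$, so that $J\ge2^{-n}\tau^{-b}$. The boxes $z_j+2AQ$ are pairwise disjoint and lie in the interior of $\frac34Q$. On them,

$$\varphi_i''(x_i)\ge\frac{\lambda_i}{12}-\frac12\ge2\theta\lambda_i.$$

Thus, for small $\tau$, the following matrix inequalities hold:

$$\nabla^2\Phi\ge-I_n\ \text{ everywhere},\qquad\nabla^2\Phi\ge2\theta H\ \text{ on each }z_j+2AQ.\tag{13}$$

By (12), $J\tau^{\Lambda_\beta(d)}>1$ for small $\tau$. This is the hypothesis of (F). Since the conclusion of (F) holds for almost all translations, we can choose $t_j\in z_j+AQ$ such that the invariant set $E$ of the maps

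$$X_j(x):=t_j+Ax$$

has $\dim_HE>d$. Note that $E\subseteq\bigcup_jX_j(Q)$ and $X_j(Q)\subseteq z_j+2AQ$.

*Step 3. Definition of the function.* Choose $c_1,\dots,c_M\in Q$ with

$$Q\subseteq\bigcup_l\big(c_l+\tfrac\theta2RQ\big)\tag{14}$$

and $M\le C\tau^{-b}$, where $C$ depends only on $n$. Since $b<q$, for small $\tau$ there are $M$ maps $T_l(s):=s_l+\tau s$ such that the cubes $T_l(S)$ are pairwise disjoint and lie in $\operatorname{int}S$. From now on $\tau$ is fixed, and constants may depend on it.

Take a smooth map $\Gamma:\mathbb R^q\to\mathbb R^n$ that is supported in $\operatorname{int}S$ and equals $c_l$ on $T_l(S)$. Put

$$\Psi(x,s):=\chi(x)\langle x,\Gamma(s)\rangle,$$

and choose $\delta>0$ with $\delta\|\nabla^2\Psi\|\le1$ everywhere.

For a word $\mathbf j=j_1\dots j_k$ write $X_{\mathbf j}=X_{j_1}\circ\dots\circ X_{j_k}$, and define $T_{\mathbf l}$ in the same way. The empty word gives the identity. For $k\ge0$ let

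$$u_k(x):=(\theta\tau^2)^k\sum_{|\mathbf j|=k}\Phi(X_{\mathbf j}^{-1}x),\qquad v_k(x,s):=\delta(\theta\tau^2)^k\sum_{|\mathbf j|=|\mathbf l|=k}\Psi(X_{\mathbf j}^{-1}x,T_{\mathbf l}^{-1}s).$$

In each of these sums the terms have disjoint supports. Finally, put

$$u(x):=\|x\|^2+\sum_{k\ge0}u_k(x),\qquad h(x,s):=u(x)+\|s\|^2+\sum_{k\ge0}v_k(x,s).$$

*Step 4. Smoothness and convexity.* Both $\|A^{-1}\|$ and $\tau^{-1}$ are at most $\tau^{\kappa-2}$. Hence the gradients of $u_k$ and $v_k$ are bounded by $C\theta^k\tau^{\kappa k}$, and their Hessians by $C\theta^k\tau^{(2\kappa-2)k}$. The $\alpha$-Hölder seminorms of the gradients are therefore at most

$$C\theta^k\tau^{k[\kappa(1-\alpha)+(2\kappa-2)\alpha]}=C\theta^k .$$

So the series converge in $C^{1,\alpha}$, and $\nabla h$ is locally $\alpha$-Hölder. Moreover, $\|\nabla^2_{ss}v_k\|\le\theta^k$. Thus $\nabla_sh(x,\cdot)$ is Lipschitz with constant $4$ for every $x$.

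To prove convexity, truncate both series at an arbitrary index $r$ and compute the Hessian at $(x,s)$. If $x\notin Q$, it equals $2I_{n+q}$. Otherwise let $k_0\le r$ be the largest integer such that $x\in X_{\mathbf j}(Q)$ for a word $\mathbf j$ of length $k_0$. The terms with $k_0<k\le r$ vanish near $(x,s)$. For $k\le k_0$,

$$\nabla^2u_k(x)=\theta^kH^{k/2}\,\nabla^2\Phi(X_{j_1\dots j_k}^{-1}x)\,H^{k/2}.$$

If $k<k_0$, the argument of $\nabla^2\Phi$ lies in $X_{j_{k+1}}(Q)$, and (13) gives $\nabla^2u_k\ge2(\theta H)^{k+1}$. For $k=k_0$, it gives $\nabla^2u_{k_0}\ge-(\theta H)^{k_0}$. Hence

$$2I_n+\sum_{k\le k_0}\nabla^2u_k\ge\sum_{k\le k_0}(\theta H)^k .$$

On the other hand, the choice of $\delta$ gives

$$\nabla^2v_k\ge-\begin{pmatrix}(\theta H)^k&0\\0&\theta^kI_q\end{pmatrix}.$$

Since $\sum_k\theta^k<2$, the Hessian of the truncated function is positive semidefinite. The limit $h$ is therefore convex.

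*Step 5. The subdifferential contains a ball.* An infinite word $l_1l_2\dots$ determines a unique point $s\in\bigcap_kT_{l_1\dots l_k}(S)$. Since $\chi=1$ near $E$, for every $x\in E$ we have

$$\nabla_xh(x,s)=\nabla u(x)+\delta\sum_{k\ge0}(\theta R)^kc_{l_{k+1}}.\tag{15}$$

The normalization in Lemma 2.1 depends on $s$, so we need the following stable form of surjectivity.

*Claim. If $\zeta:S\to Q$ is Lipschitz with constant $\tau/2$ for the maximum norms, then for some infinite word the sum $\sum_{k\ge0}(\theta R)^kc_{l_{k+1}}$ equals $\zeta(s)$.*

Write $s^{(k)}:=T_{l_1\dots l_k}(0)$ and $\sigma_k:=\sum_{i<k}(\theta R)^ic_{l_{i+1}}$. We choose the letters successively so that

$$\zeta(s^{(k)})\in\sigma_k+(\theta R)^kQ.\tag{16}$$

This holds for $k=0$. If it holds for $k$, then (14) provides $l_{k+1}$ with

$$\zeta(s^{(k)})\in\sigma_{k+1}+\tfrac12(\theta R)^{k+1}Q.$$

We have $\|s^{(k+1)}-s^{(k)}\|_\infty\le\tau^k$. So, in passing from $s^{(k)}$ to $s^{(k+1)}$, the $i$th coordinate of $\zeta$ changes by at most $\frac12\tau^{k+1}\le\frac12(\theta\rho_i)^{k+1}$. Thus (16) holds for $k+1$. Letting $k\to\infty$ proves the claim.

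Cover $E$ by finitely many closed balls on each of which $\nabla u$ oscillates by at most $\delta/2$. One of them meets $E$ in a compact set $E_0$ with $\dim_HE_0>d$. Fix $x_0\in E_0$. Apply Lemma 2.1 to $h(x,s)-\langle\nabla u(x_0),x\rangle$, with $\Omega=\operatorname{int}Q$ and a small $\varepsilon$. This gives a map $F\in\mathcal F_\alpha$.

For $x\in E_0$ and $\|x^*\|\le\mu$ put

$$\zeta(s):=\frac1\delta\Big(\frac{\sqrt{1+\varepsilon^2\|\nabla_sh(x,s)\|^2}}{\varepsilon}\,x^*-\nabla u(x)+\nabla u(x_0)\Big).$$

By Step 4, there is $\mu>0$, independent of $x$, for which all these maps satisfy the hypothesis of the claim. The claim and (15) then give $s\in S$ with

$$\frac{\varepsilon\big(\nabla_xh(x,s)-\nabla u(x_0)\big)}{\sqrt{1+\varepsilon^2\|\nabla_sh(x,s)\|^2}}=x^*.$$

By Lemma 2.1, $x^*\in\partial F(x)$. This proves (b). The last assertion follows from (b) and Theorem 5.1(c). □

**Example 6.1.** (i) Let $m=2$. Then $\alpha_*=1/(2n-1)$. For $\alpha<\alpha_*$ we have $\Lambda(0)=0$ and $\Lambda(1)=1+\kappa(n-1)$, so

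$$D=\frac{1+\alpha}{1+(2n-1)\alpha}.$$

With two variables, the ball condition is thus impossible for $\alpha>1/3$ and holds at no more than countably many points for $\alpha=1/3$. For every $\alpha<1/3$ it can hold on a set of dimension greater than $2/3$.

(ii) Let $n=m=3$. Then $\alpha_*=1/2$ and

$$D=\begin{cases}2-\dfrac{2\alpha}{1+3\alpha}&\text{if }0<\alpha\le1/3,\\[2mm]2-\alpha&\text{if }1/3\le\alpha<1/2.\end{cases}$$

**Remark 6.1.** By Proposition 3.1(c), the maps of Theorem 6.1 have no $\preceq_p$-strict minimizer. They are therefore further counterexamples to [10, Theorem 6.3], for every admissible cone and all $2\le m\le n$.

**Remark 6.2.** Theorems 5.1 and 6.1 remain true if the normalization $\|y^*\|=1$ in Definition 2.2 is replaced by $\langle y^*,e\rangle=1$. One omits the square-root factors from the proofs. By separation, the resulting ball condition says the following: for every small $x^*$, some point of $F(\bar x)-\langle x^*,\bar x\rangle e$ is weakly minimal in $\bigcup_{x\in\Omega}(F(x)-\langle x^*,x\rangle e)$. The same threshold and dimension therefore describe the weakly efficient solutions, in the vector approach, that survive all small tilts in the direction $e$.

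## 7. Conclusions

For compact-valued $K$-convex maps on open convex subsets of $\mathbb R^n$, with a solid ordering cone, the ball condition lies strictly between first-order $\preceq_p$-strict and $\preceq_l$-strict efficiency. When $2\le m\le n$ and the map is a union of uniformly $C^{1,\alpha}$ selections, the condition can hold at some point if and only if $\alpha\le(m-1)/(2n-m+1)$. At the critical exponent it holds at no more than countably many points. Below that exponent, the best bound for the Hausdorff dimension of the set of such points is $D(n,m,\alpha)$.

We have not decided whether the supremum $D$ is attained by a single map, or whether $\Sigma(F)$ can be infinite at the critical exponent.
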